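\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left\lvert#1\right\rvert}
\newcommand\prs[1]{\left(#1\right)}
\newcommand\sbk[1]{\left[#1\right]}
\newcommand{\defeq}{\stackrel{\Delta}{=}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A One-Particle Proof of Convergence Rates of Markov Chains under Contractive Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The contractive drift condition gives explicit bounds on the Wasserstein distance between a Markov chain and its equilibrium. The main theorem of \citet{qu2024} turns a bounded solution of this condition into an exponential bound, and its proof rests on a theory of weighted path metrics. We prove the theorem directly by following one particle, released at a uniformly chosen point between the first two states of the chain. Along this particle, the condition becomes a one-step inequality for a sequence of numbers. Read in one way, the inequality says that the sequence decays geometrically. Read in another, it says that the sequence bounds the distance to equilibrium. The proof is self-contained, takes less than a page, and removes a factor $\sup V/\inf V$ from the bound. The companion polynomial bound then follows from Pascal's rule. We also give a one-point proof of the accompanying sample complexity result.
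\end{abstract}

\section{Introduction}
Markov chains on general state spaces describe queues, samplers and stochastic optimization algorithms. In each of these applications, one wants to know how many steps bring the chain close to equilibrium. Classical answers in total variation distance combine a drift condition with a minorization condition \citep{meyn1994,rosenthal1995}. In Wasserstein distance, contraction takes the place of minorization \citep{hairer2011,qin2022}.

Drift and contraction can also be merged into one inequality. For a chain driven by a random mapping $f$ with local Lipschitz constant $Df$, let $KV(x)=\E\sbk{Df(x)V(f(x))}$. \citet{steinsaltz1999} obtains exponential convergence from $KV\leq rV$, and \citet{madras2010} shorten part of his argument. \citet{qu2023} introduce the contractive drift condition (CD), $KV\leq V-U$, and analyze it through weighted path metrics, which also appear in the survey of \citet{stenflo2012}.

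\citet{qu2024} train neural networks to satisfy CD. All the convergence bounds that they compute come from their Theorem 3, which we call the main theorem. It says that if the state space is convex, $\inf U>0$, $\sup V<\infty$ and $\E\norm{X_0-X_1}<\infty$, then CD implies the existence of a unique stationary distribution, and
\begin{equation}
\label{source}
W(X_n,X_\infty)\leq\frac{\sup V}{\inf V}\cdot\frac{\E\big[\norm{X_0-X_1}V(X_0+\tilde U(X_1-X_0))\big]}{\inf U}\prs{1-\frac{\inf U}{\sup V}}^n,
\end{equation}
where $\tilde U$ is an independent uniform variable on $[0,1]$. Their proof is a reduction to Theorem 3 of \citet{qu2023}, where the work is done.

This paper gives a direct proof based on two ideas. The first is to treat the point $X_0+\tilde U(X_1-X_0)$ in \eqref{source} as the starting point of a particle, the \emph{tracer}, and to apply CD only along its trajectory. The second is to keep CD in its additive form, so that the term $-U$ pays for the distance that the law of the chain travels in each step.

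The tools are classical. Telescoping a drift inequality is the Foster--Lyapunov argument \citep[Chapter 14]{meyn2009}, and bounding each step of an orbit by the drop of a potential is the condition of \citet{caristi1976}. Linearized dynamics are a standard route to contraction; see \citet{forni2014} for deterministic systems and \citet{monmarche2026} for diffusions. The segment between the first two states appears in \citet{steinsaltz1999}, and we construct the limit by backward iteration \citep{letac1986,diaconis1999}. No convergence theorem from these works is invoked.

Our contributions are the following:
\begin{itemize}
\item We prove the main theorem, including existence and uniqueness, without the factor $\sup V/\inf V$ in \eqref{source}. The proof uses no path metric and no iterate of $K$.
\item We deduce the polynomial bound of \citet[Theorem 4]{qu2024} from the same inequality, and we allow the drift functions to be unbounded.
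\item We remove the covering argument from their sample complexity analysis (Theorem 5 there), which lowers the number of test points to the optimal order for that test.
\end{itemize}

\section{Contractive Drift along a Tracer}
We first fix the setting. The state space is a Borel set $\X\subset\R^d$, and $f:\X\to\X$ is a random mapping that is almost surely locally Lipschitz. Let $f_0,f_1,f_2,\dots$ be iid copies of $f$, independent of $X_0$. The chain is
\[
X_n=F_n(X_0),\qquad F_n\defeq f_n\circ\dots\circ f_1,
\]
where $F_0$ is the identity and $f_0$ is kept as a spare copy. For a locally Lipschitz mapping $g$, let $Dg(x)$ be the limit, as $\delta\to0$, of the Lipschitz constant of $g$ on $\{y\in\X:\norm{y-x}<\delta\}$. These Lipschitz constants can be computed on a countable dense set, so $Df(x)$ is jointly measurable in $x$ and the randomness. We say that CD holds if
\begin{equation}
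\label{CD}
KV(x)\defeq\E\sbk{Df(x)V(f(x))}\leq V(x)-U(x),\qquad x\in\X,
\end{equation}
where $U,V:\X\to[0,\infty)$ are Borel and $\inf U>0$. In particular, $V\geq U$.

Suppose that $\X$ is convex. Let $(A,B)$ be a random pair of points of $\X$ that is independent of $f_1,f_2,\dots$, and let $\tilde U$ be uniform on $[0,1]$ and independent of everything else. The \emph{tracer} of $(A,B)$ has position $Z_n$ and length $L_n$, given by
\begin{equation}
\label{tracer}
\begin{aligned}
Z_0&=A+\tilde U(B-A),&\qquad Z_{n+1}&=f_{n+1}(Z_n),\\
L_0&=\norm{A-B},&\qquad L_{n+1}&=L_n\,Df_{n+1}(Z_n).
\end{aligned}
\end{equation}
Its \emph{potential} is the number $a_n\defeq\E\sbk{L_nV(Z_n)}$.

\begin{example}
For the autoregression $f(x)=rx+\zeta$ with $0<r<1$, we have $L_n=r^n\norm{A-B}$, which is exactly $\norm{F_n(A)-F_n(B)}$. For a nonlinear $f$, the length $L_n$ can be smaller or larger than this distance, depending on where the tracer starts.
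\end{example}

On average, however, the length dominates the distance, and the potential pays for the length. The theorems of this paper are proved in the appendix.

\begin{theorem}
\label{key}
Let $\X$ be convex and let \eqref{CD} hold. For every tracer and every $n\geq0$,
\[
\text{\rm(i)}\;\;a_{n+1}+\E\sbk{L_nU(Z_n)}\leq a_n,\qquad
\text{\rm(ii)}\;\;\E\norm{F_n(A)-F_n(B)}\leq\E L_n.
\]
\end{theorem}

\begin{remark}
Inequality (i) also holds when \eqref{tracer} starts from $(Z_0,L_0)=(x,1)$, and summing it gives $V_*\defeq\sum_{n\geq0}K^nU\leq V$. Then $KV_*=V_*-U$ by monotone convergence, and the difference $h$ of two bounded solutions of this equation satisfies $\abs{h}\leq K^n\abs{h}\leq(\sup\abs{h}/\inf U)K^nU\to0$. This is Theorem 1 of \citet{qu2024}, with essentially their proof. Our observation is that the same telescoping, started from a random point with a random length, proves their convergence theorems as well.
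\end{remark}

\section{Convergence Bounds}
The Wasserstein distance $W(Y,Y')$ is the infimum of $\E\norm{Y-Y'}$ over all couplings of the laws of $Y$ and $Y'$. In this section we use the tracer of $(A,B)=(X_0,f_0(X_0))$. Then $F_n(A)=X_n$ and $F_n(B)\eqd X_{n+1}$, while
\[
a_0=\E\big[\norm{X_0-X_1}V(X_0+\tilde U(X_1-X_0))\big]
\]
is the expectation in \eqref{source}.

\subsection{Why is one tracer enough?}
Theorem \ref{key} and the definition of $a_n$ give
\begin{equation}
\label{oneline}
\frac{a_n-a_{n+1}}{\inf U}\;\geq\;\E L_n\;\geq\;\max\left\{\frac{a_n}{\sup V},\;W(X_n,X_{n+1})\right\}.
\end{equation}
The first entry of the maximum says that $a_n$ decays geometrically. The second says that the law of the chain travels a total distance of at most $a_n/\inf U$ after time $n$. This is the whole quantitative argument, and it only remains to identify the limit.

In the proof behind \eqref{source}, the weight $V$ is built into the distance. One defines line integrals along rectifiable curves and the metric $d_V$ that minimizes the integral of $V$. One then bounds $\E\sbk{DF_n(x)V(F_n(x))}$ at every $x$, compares the weighted length of a curve with that of its image, minimizes over curves, and returns to the Euclidean distance. Curves enter because the image of a segment is not a segment. That construction serves the general metric spaces of \citet{qu2023}, but the main theorem does not need it: in \eqref{oneline}, $V$ is evaluated at one point.

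The shortest earlier route that we know is Steinsaltz's theorem combined with the argument of \citet[Section 3.1]{madras2010}. As stated there, it has a fixed initial state and the supremum of $V$ over the segment in place of the mean, so it must be adapted to give \eqref{source}. We share with it the segment, the chain rule and backward iteration. It first passes to $KV\leq rV$ with $V\geq1$, then iterates $K$ to bound $\E DF_n(x)$ at every $x$, and finally sums a geometric series. We replace these three stages by one conditional expectation and a telescoping sum. The saving over this route is smaller than the saving over path metrics. It is, however, what removes $\sup V/\inf V$ and lets one proof cover both exponential and polynomial rates.

\subsection{Bounds with exponential rates}
\begin{theorem}
\label{exponential}
Let $\X$ be closed and convex, let \eqref{CD} hold with $\sup V<\infty$, and let $\E\norm{X_0-X_1}<\infty$. Then the chain has exactly one stationary distribution. If $X_\infty$ has this distribution, then for all $n\geq0$,
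\begin{equation}
\label{main}
W(X_n,X_\infty)\leq\frac{a_n}{\inf U}\leq\frac{a_0}{\inf U}\prs{1-\frac{\inf U}{\sup V}}^n.
\end{equation}
Existence, uniqueness and the first inequality remain true if $V$ is only locally bounded, provided that $a_0<\infty$.
\end{theorem}
Since $\sup V/\inf V\geq1$, the bound \eqref{main} implies \eqref{source}. Uniqueness holds among all probability measures on $\X$, with no moment restriction.

\begin{remark}
Closedness is implicit in \citet{qu2024}, because the result that they invoke assumes a complete space. It cannot simply be dropped: on $(0,1)$, the mapping $f(x)=x/2$ satisfies \eqref{CD} with $V\equiv2$ and $U\equiv1$ but has no stationary distribution. Our proof uses closedness only for existence. On a convex set that is not closed, uniqueness and \eqref{main} hold whenever a stationary distribution exists.
\end{remark}

\subsection{Bounds with polynomial rates}
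The tracer does not depend on $V$, so it can carry several potentials at once. For a nested sequence of CDs, Theorem \ref{key}(i) says that these potentials, read backward in time, grow at least as fast as the entries of Pascal's triangle.

\begin{theorem}
\label{polynomial}
Let $\X$ be closed and convex, and let $m\geq1$. Let $V_0,\dots,V_m$ be non-negative Borel functions with $\inf V_0>0$, $V_m$ locally bounded, and $KV_{k+1}\leq V_{k+1}-V_k$ for $0\leq k<m$. If the numerator below is finite, then the chain has exactly one stationary distribution, and for all $n\geq0$,
\[
W(X_n,X_\infty)\leq\frac{\E\big[\norm{X_0-X_1}V_m(X_0+\tilde U(X_1-X_0))\big]}{\inf V_0\cdot\prod_{k=1}^{m-1}(1+n/k)}.
\]
\end{theorem}
Theorem 4 of \citet{qu2024} is the case where $\sup V_m<\infty$ and $\E\norm{X_0-X_1}<\infty$.

\section{Sample Complexity}
In practice, a given pair $(V,U)$ is tested on samples. Let $\M$ consist of $M$ iid points with law $\lambda$ on $\X$, independent of $f_1,\dots,f_N$. The true and the empirical residuals are
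\[
R\defeq KV-V+U,\qquad \hat R(x)\defeq\frac1N\sum_{k=1}^NDf_k(x)V(f_k(x))-V(x)+U(x).
\]
To compare $\sup_\X R$ with $\max_\M\hat R$, \citet{qu2024} cut the unit cube into cells and use the coupon collector problem to place a sample in every cell. \citet{lyu2025} refines this covering estimate. No covering is needed, because $R$ is not random: it suffices that one sample falls near one maximizer of $R$. This is the reasoning used for random search in global optimization \citep{brooks1958,zabinsky1992}.

\begin{theorem}
\label{complexity}
Let $\X$ be compact, let $V$ and $U$ be Lipschitz, and let $\E\sbk{\Lip(f)^2+\Lip(Df)}<\infty$. Put $\sigma^2=\norm{V}_\infty^2\E\sbk{\Lip(f)^2}$ and $p(\rho)=\inf_{x\in\X}\lambda\{y:\norm{y-x}\leq\rho\}$, and fix a positive number
\[
\Lambda\geq\Lip(V)\E\sbk{\Lip(f)^2}+\norm{V}_\infty\E\sbk{\Lip(Df)}+\Lip(V)+\Lip(U).
\]
Then for every $\epsilon>0$,
\[
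P\prs{\sup_\X R>\max_\M\hat R+\epsilon}\leq e^{-Mp(\epsilon/(2\Lambda))}+\frac{4\sigma^2}{N\epsilon^2}.
\]
In particular, let $\X$ be a convex body of diameter $\Delta$ and let $\lambda$ be uniform. Then this probability is less than $\delta\in(0,1)$ once $M>\max\{1,2\Lambda\Delta/\epsilon\}^d\log(2/\delta)$ and $N>8\sigma^2/(\delta\epsilon^2)$.
\end{theorem}

Thus $M=O(\log(1/\delta)/\epsilon^d)$ replaces $M=O(\log(1/\epsilon)/(\delta\epsilon^d))$ in Theorem 5 of \citet{qu2024}, with the same $N$. The same order holds whenever $p(\rho)\geq c\rho^d$ for some $c>0$ and all small $\rho$. Their theorem is stated for compact sets and proved for the cube. Section \ref{cusp} shows that some condition on the shape of $\X$ is necessary.

\section{Examples}
\subsection{A regulated random walk where the potential is exact}
Consider the last example of \citet{qu2024}, where $\X=[-1/2,1/2]$ and $f(x)$ is the point of $\X$ nearest to $x+\zeta$, with $\zeta$ uniform on $[-1/3,1/3]$. Let $\tau_x$ be the first $n\geq1$ with $\abs{x+\zeta_1+\dots+\zeta_n}\geq1/2$. The function $V(x)=\E\tau_x$ is bounded, and conditioning on the first step gives $KV=V-1$. Hence $a_k-a_{k+1}=\E L_k$, and $a_k\to0$ by \eqref{main}.

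Start from $X_0=-1/2$, so that $A\leq B$. The mapping $F_k$ is piecewise linear, with slope $I(\tau_z>k)$ at all but finitely many $z$, and $L_k=L_0I(\tau_{Z_0}>k)$ almost surely. Therefore $\E L_k=\E\sbk{F_k(B)-F_k(A)}=\E X_{k+1}-\E X_k$. Summing over $k\geq n$ gives
\[
a_n=\E X_\infty-\E X_n\leq W(X_n,X_\infty).
\]
So the first inequality in \eqref{main} is an equality for every $n$.

\subsection{Test points on a cube and on a cusp}
\label{cusp}
Take $f\equiv0$, $U\equiv1$ and $V(x)=1+\max_ix_i$, so that $R=\hat R=-\max_ix_i$. Let $\lambda$ be uniform and $\epsilon<1$. On $[0,1]^d$, the probability in Theorem \ref{complexity} equals $(1-\epsilon^d)^M$, so the order $\log(1/\delta)/\epsilon^d$ cannot be improved for this test. On the planar cusp $\{0\leq x_1\leq1,\;0\leq x_2\leq x_1^2\}$, it equals $(1-\epsilon^3)^M$. This tends to one as $\epsilon\to0$ if $M=O(\log(1/\epsilon)/\epsilon^2)$, so compactness alone does not give the exponent $d$.

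\section{Conclusions}
On a convex state space, the convergence bounds obtained from contractive drift come from a Foster--Lyapunov inequality for one particle. The potential of this particle bounds the distance to equilibrium, sometimes exactly, and the exponential and polynomial rates are two elementary estimates of that potential. Every pre-multiplier computed from \eqref{source} can be divided by $\sup V/\inf V$ without any further training.

\newpage
\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{key}]
(i) Since $f_{n+1}$ is independent of $(Z_n,L_n)$, we have $a_{n+1}=\E\sbk{L_nKV(Z_n)}$. Now use $KV+U\leq V$.

(ii) Lipschitz constants are submultiplicative under composition, so $L_0\,DF_n(Z_0)\leq L_n$. The path $t\mapsto F_n(A+t(B-A))$ is locally Lipschitz, hence Lipschitz, on $[0,1]$. It is therefore the integral of its derivative, which gives
\[
\norm{F_n(A)-F_n(B)}\leq\int_0^1\norm{A-B}DF_n(A+t(B-A))\,dt.
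\]
The right side has expectation $\E\sbk{L_0\,DF_n(Z_0)}\leq\E L_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exponential}]
Write $u=\inf U$. For any tracer, summing Theorem \ref{key}(i) and using (ii) gives
\begin{equation}
\label{tail}
\sum_{k\geq n}\E\norm{F_k(A)-F_k(B)}\leq\sum_{k\geq n}\E L_k\leq a_n/u.
\end{equation}
Take $(A,B)=(X_0,f_0(X_0))$, for which $a_0<\infty$ by assumption.

\emph{Rate.} If $\sup V<\infty$, then $\E L_n\geq a_n/\sup V$, so $a_{n+1}\leq a_n-u\E L_n\leq(1-u/\sup V)a_n$. This is the second inequality in \eqref{main}. From here on, $V$ need only be locally bounded.

\emph{Limit.} Let $Y_k=f_1\circ\dots\circ f_k(X_0)$. Relabeling the iid mappings shows that $(Y_k,Y_{k+1})\eqd(F_k(A),F_k(B))$, and in particular $Y_k\eqd X_k$. By \eqref{tail}, $\sum_k\norm{Y_{k+1}-Y_k}$ has finite mean. So $Y_k$ converges almost surely to some $Y$, and
\[
W(X_n,Y)\leq\E\norm{Y_n-Y}\leq\sum_{k\geq n}\E\norm{Y_{k+1}-Y_k}\leq a_n/u.
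\]

\emph{Stationarity.} As $\X$ is closed, $Y\in\X$. The mapping $f_0$ is continuous and independent of $(Y_k)_{k\geq0}$. Letting $k\to\infty$ in $f_0(Y_k)\eqd Y_{k+1}$ gives $f_0(Y)\eqd Y$.

\emph{Uniqueness.} The tracer of a fixed pair $(x,y)$ has finite initial potential, since $V$ is bounded on the segment from $x$ to $y$. By \eqref{tail}, $F_k(x)-F_k(y)\to0$ almost surely. Let $S$ have a stationary law and be independent of everything else. By Fubini's theorem, $F_k(S)-X_k\to0$ almost surely, so $F_k(S)$ converges in law to $Y$, as $X_k$ does. Since $F_k(S)\eqd S$ for all $k$, we get $S\eqd Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{polynomial}]
The assumptions give $V_0\leq V_1\leq\dots\leq V_m$. Fix $n$, take the tracer of $(X_0,f_0(X_0))$, and put
\[
b_{i,k}\defeq\E\sbk{L_{n-i}V_{k+1}(Z_{n-i})},\qquad 0\leq i\leq n,\quad 0\leq k\leq m-1.
\]
The numerator in the theorem is $b_{n,m-1}$. Theorem \ref{exponential} with $(V,U)=(V_1,V_0)$ gives existence, uniqueness and $W(X_n,X_\infty)\leq b_{0,0}/\inf V_0$. Theorem \ref{key}(i) with $(V,U)=(V_{k+1},V_k)$ gives $b_{i,0}\geq b_{0,0}$ and
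\[
b_{i,k}\geq b_{i-1,k}+b_{i,k-1},\qquad i,k\geq1.
\]
Also $b_{0,k}\geq b_{0,0}$, because $V_{k+1}\geq V_1$. By Pascal's rule and induction on $i+k$, we have $b_{i,k}\geq\binom{i+k}{k}b_{0,0}$. Take $(i,k)=(n,m-1)$ and note that $\binom{n+m-1}{m-1}=\prod_{k=1}^{m-1}(1+n/k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{complexity}]
The Lipschitz and variance estimates are those of \citet{qu2024}. Since $Df(x)\leq\Lip(f)$,
\[
\abs{Df(x)V(f(x))-Df(y)V(f(y))}\leq\prs{\Lip(V)\Lip(f)^2+\norm{V}_\infty\Lip(Df)}\norm{x-y}.
\]
Hence $R$ is $\Lambda$-Lipschitz and has a non-random maximizer $x_*$. Let $\xi$ be the point of $\M$ nearest to $x_*$, with ties broken by sampling order, and let $\rho=\epsilon/(2\Lambda)$. If $\sup_\X R>\max_\M\hat R+\epsilon$, then $R(x_*)-\hat R(\xi)>\epsilon$, so
\[
\norm{\xi-x_*}>\rho\qquad\text{or}\qquad R(\xi)-\hat R(\xi)>\epsilon/2.
\]
The first event has probability at most $(1-p(\rho))^M\leq e^{-Mp(\rho)}$. Given $\M$, the variable $\hat R(\xi)$ has mean $R(\xi)$ and variance at most $\sigma^2/N$. By Chebyshev's inequality, the second event has probability at most $4\sigma^2/(N\epsilon^2)$.

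Finally, let $\X$ be a convex body, let $x\in\X$, and put $t=\min\{1,\rho/\Delta\}$. The set $x+t(\X-x)$ lies in $\X$, stays within distance $\rho$ of $x$, and has uniform measure $t^d$. Thus $p(\rho)\geq t^d$, and the stated $M$ and $N$ make each of the two terms less than $\delta/2$.
\end{proof}

\end{document}
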